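# The Epoch Schedule Sets a Sharp Worst-Case Floor on Shuffle Noise in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sweeney (2026) showed that optimizer memory can enlarge the noise caused by shuffle order, and that a matched memory clock returns its exponent to that of SGD. We determine how far any gradient-based optimizer can reduce this noise in high dimension. The optimizer may have unlimited memory, but it can evaluate gradients of a batch only when the schedule presents that batch.

On a Gaussian ensemble of quadratic losses, the least ratio of order variance to squared signal tends to exactly $\delta/(1-\delta)$ as the dimension grows. Here $\delta$ is the probability that an explicit heavy-tailed walk runs off the end of the schedule. The formula holds for every sampler that treats the batches symmetrically.

It yields sharp worst-case rates for well-conditioned strongly convex losses, when the optimizer must reach a sufficiently small constant accuracy and the dimension is polynomially large. With $K$ batches and a fixed number $p\ge2$ of epochs, the optimal order variance is $\Theta(K^{-p-1})$ for shuffle-once, $\Theta(K^{-p-1}\log^2K)$ for random reshuffling, and $\Theta(K^{-1})$ for sampling with replacement. For even $p$, reversing alternate epochs gives $\Theta(K^{-p})$, the worst rate of any sampler made of full epochs. The matching optimizer reads batch labels and uses $O(\log K)$ gradients per step.

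## 1 Introduction

How much of the shuffle noise in a training run could a better optimizer remove? Sweeney (2026) studies this noise for particular update rules. Over a fixed window with learning rate $\eta\to0$, the variance over orderings is generically of order $\eta^2$ for momentum and AdamW, and is $O(\eta^4)$ for SGD. Tying the memory clock to $\eta$ recovers the SGD exponent. SGD is the best case in that analysis, and its variance floor belongs to one optimizer, AdamW with a frozen preconditioner. We look for a floor that binds every optimizer over a run of several epochs.

Some requirement of progress is needed. In $p$ full epochs, gradient accumulation takes $p$ full-batch steps with no order dependence at all. To go further on a hard instance, an optimizer must pass information along a chain of $p+1$ batches. It can use only the chains that occur in the schedule in the right order, and which chains occur depends on the shuffle. We compute the resulting variance exactly.

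For a fixed dataset, a random schedule $w$ and an output $Y$, the quantity we study is the *order variance*
$$
\mathcal V(Y)=\mathbb E_{\rm seed}\,\mathbb E_w\|Y-\mathbb E_wY\|^2 . \tag{1}
$$
The optimizer's own random seed is held fixed across schedules. For one epoch, Eq. (1) is Sweeney's variance over orderings, summed over an orthonormal basis of readouts.

**Table 1.** Optimal worst-case order variance for $K$ batches and $pK$ steps, with $p\ge2$ fixed. The assumptions are those of Theorem 4: strongly convex losses, small constant accuracy, polynomially large dimension, and an allowance of at least $C_p\log K$ gradients per step.

| Sampler | Schedule | Optimal order variance |
|---|---|---|
| Shuffle-once | One random permutation, repeated | $K^{-p-1}$ |
| Random reshuffling | A fresh permutation in each epoch | $K^{-p-1}\log^2K$ |
| Flip-flop, $p$ even | One random permutation, reversed in alternate epochs | $K^{-p}$ |
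| With replacement | Independent uniform batches | $K^{-1}$ |

For comparison, shuffle-once SGD with a constant step of order $1/K$ has order variance of order $1/K$, already on an even mix of the losses $\frac12(\theta\pm1)^2$. A different optimizer can therefore gain a factor $K^p$. The ranking of samplers is also unexpected. Reversal is a standard remedy for the order effects of SGD, yet it costs the best optimizer a factor $K$.

Table 2 lists the results behind these rates.

**Table 2.** Results and their scope. All samplers treat the batches symmetrically.

| Result | Main object | Scope |
|---|---|---|
| Exact floor (Theorem 1) | Failure probability $\delta$ | Every optimizer and sampler; Gaussian quadratic ensemble; dimension tending to infinity |
| Matching optimizer (Theorem 2) | Nested running averages | Every fixed dataset of smooth losses, in any dimension |
| Sampler classes (Theorem 3) | A walk with inverse-square steps | Fixed $p$, large $K$ |
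| Worst-case floor (Theorem 4) | Minimax order variance | Assumptions of Table 1; the lower bound also covers one gradient per step |

## 2 The relay theorem

A dataset is a list of losses $f_1,\dots,f_K$ on $\mathbb R^d$. A schedule is a word $w\in[K]^N$. Training starts at $0$.

**Definition 1 (Sampler).** A sampler is a law on schedules that is independent of the losses and invariant under relabeling the batches.

**Definition 2 (Optimizer).** At step $t$, an optimizer sees the label $w_t$ and evaluates $\nabla f_{w_t}$ at up to $q$ adaptively chosen points. Its queries and output are arbitrary measurable functions of its observations and an independent seed.

SGD, momentum, AdamW, Lion and Muon are examples with $q=1$, under any clock. Warm-up steps on the same dataset count toward $N$.

Fix a depth $s$ and disjoint groups of batches $G_1,\dots,G_s$, each of size $m=\lfloor K/s\rfloor\ge2$. Fix a set of *checkpoints* $\mathcal C\subseteq\{0,\dots,N\}$ containing $0$ and $N$. Define the probability distribution
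$$
\pi_k=\frac{m+1}{m\,k(k+1)},\qquad k=1,\dots,m .
$$

**Definition 3 (Relay).** The relay starts at time $N$ and runs backward through legs $j=s,\dots,1$. Suppose leg $j$ starts at time $t$.

1. List $G_j$ as $i_1,\dots,i_m$ by recency in $w_1,\dots,w_t$. The most recently visited batch comes first, and unvisited batches come last.
2. Draw $k$ from $\pi$, independently of everything else.
3. If $i_k$ is unvisited, the relay *fails*. Otherwise it moves to $t_k$, the last checkpoint strictly before the most recent visit to $i_k$.

Let $\delta_s^{\mathcal C}$ be the failure probability, averaged over the sampler. We write $\delta_s$ when every time is a checkpoint.

**The chain ensemble.** Write $\theta=(\theta^1,\dots,\theta^s)\in(\mathbb R^n)^s$, and let $\theta^0\in\mathbb R^n$ be a fixed unit vector. Let $B_j$ and $\Xi_i$ be independent $n\times n$ matrices with independent $\mathcal N(0,1/n)$ entries. For $i\in G_j$ and a fixed $\gamma>0$, set
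$$
X_i=B_j+\Xi_i,\qquad f_i(\theta)=\tfrac12\|\theta\|^2-\gamma\langle\theta^j,X_i\theta^{j-1}\rangle . \tag{2}
$$
Batches in no group have loss $\frac12\|\theta\|^2$. Let $\bar X_j$ be the mean of $X_i$ over $G_j$. The leading term in the last block of full-batch training is a multiple of
$$
S=(1+1/m)^{-s/2}\,\bar X_s\cdots\bar X_1\theta^0,\qquad \mathbb E\|S\|^2=1 .
$$
A *chain* is a tuple $b\in G_1\times\dots\times G_s$, and its product is $X_{b_s}\cdots X_{b_1}\theta^0$.

**Proposition 1 (Chains in the schedule).** Fix $w$, and let every time be a checkpoint. Consider the span of the products of those chains that are subsequences of $w$. The squared $L^2$ distance from $S$ to this span equals the probability that the relay fails on $w$.

**Theorem 1 (Relay theorem).** Fix any sampler and put $\delta=\delta_s$. Run any optimizer on the chain ensemble, and let $Y$ be the last block of its output, with $\mathbb E\|Y\|^2<\infty$. Define its *signal* $\mu=\mathbb E\langle Y,S\rangle$, and let $V$ be the ensemble average of $\mathcal V(Y)$. Then, for an absolute constant $C$,
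$$
\sqrt{\delta(1-\delta)V}\ \ge\ \delta|\mu|-\zeta\sqrt{\mathbb E\|Y\|^2},
\qquad \zeta=\frac{(m+1)^s(CqN)^{s/2}}{\sqrt n}. \tag{3}
$$
For every $n$, an optimizer with $q=N$ has $\mu=\mathbb E\|Y\|^2=1-\delta$ and $V=\delta(1-\delta)$.

Suppose $\delta<1$ and $q\ge N$ is fixed. Among outputs with $\mathbb E\|Y\|^2=O(\mu^2)$, the least limiting value of $V/\mu^2$ as $n\to\infty$ is therefore exactly
$$
\frac{\delta}{1-\delta}.
$$

*Proof sketch.* Let $U_w$ be the part of $S$ orthogonal to the span in Proposition 1. In high dimension, no output correlates with $U_w$. By symmetry, the average of $U_w$ over schedules is $\delta S$. An output with signal must then correlate with $\delta S-U_w$, which has mean zero over schedules. Cauchy–Schwarz gives Eq. (3). Appendices A.1–A.3 contain the full proofs.

For a sampler made of $p$ full epochs, $\delta_s=0$ whenever $s\le p$. This is the range covered by gradient accumulation.

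## 3 An optimizer that reaches the floor

The optimal rule for the chain ensemble extends to nonlinear updates. Give each batch a map $\Phi_i$, such as the gradient step $\Phi_i(z)=z-h\nabla f_i(z)$. Starting from $z_0^*$, define
$$
z_j^*=\frac1m\sum_{i\in G_j}\Phi_i(z_{j-1}^*),\qquad j=1,\dots,s . \tag{4}
$$
These are $s$ large-batch steps, and they do not depend on the schedule. We want to reproduce them even when $s$ far exceeds the number of epochs.

Put $z_0(t)=z_0^*$. At a checkpoint $t$, take the list $i_1,\dots,i_m$ and the times $t_k$ from Definition 3. The *relay optimizer* sets
$$
z_j(t)=\sum_{k:\ i_k\text{ visited}}\bigl(\widehat\Phi_k-\widehat\Phi_{k-1}\bigr)\bigl(z_{j-1}(t_k)\bigr),
\qquad
\widehat\Phi_k=\frac{m+1}{m(k+1)}\sum_{l\le k}\Phi_{i_l}, \tag{5}
$$
and outputs $z_s(N)$. Each refinement of the running average is evaluated at the newest iterate available to all the batches it involves.

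**Cost.** On each visit to $i\in G_j$, evaluate $\Phi_i$ at $z_{j-1}(c)$ for every earlier checkpoint $c$. The batches $i_1,\dots,i_k$ were all visited after $t_k$, so this supplies every term of Eq. (5). Hence $q=|\mathcal C|-1$ suffices. Terms with the same $t_k$ telescope, so the state consists of $O(s|\mathcal C|)$ vectors and the last visit time of each batch.

**Theorem 2 (Error of the relay optimizer).** Fix any sampler, groups and checkpoints. Suppose each $\Phi_i$ is $\lambda$-Lipschitz with $\lambda\ge1$, and $\|\Phi_i(z_{j-1}^*)\|\le R$ for all $j$ and $i\in G_j$. Then
$$
\mathcal V\bigl(z_s(N)\bigr)\le\mathbb E_w\|z_s(N)-z_s^*\|^2
\le R^2\Bigl(\lambda^2\,\frac{m+1}{m-1}\Bigr)^{s}\delta_s^{\mathcal C}. \tag{6}
$$

*Proof sketch.* Given the other groups, the list of $G_j$ is a uniform permutation. The variance formula for permutation statistics bounds the error at level $j$ by a $\pi$-average of errors at level $j-1$. The failure probability obeys the same recursion. See Appendix A.4 for the full proof.

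**Nonconvex losses.** Suppose the gradients are $L$-Lipschitz and $\|\nabla f_i(0)\|\le1$. With $h=T/s$, we may take $\lambda^s\le e^{LT}$ and $R=Te^{LT}$. The bound requires neither convexity nor Hessians, and it does not depend on the dimension.

## 4 Sampler classes and the order-variance floor

From now on $N=pK$. The *dyadic checkpoints* are the times $aK$ and $aK\pm2^l$ in $[0,N]$, for integers $a,l$ with $1\le2^l\le K$. There are $O(p\log K)$ of them. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $p$ and $s$.

**Theorem 3 (Failure probabilities).** Fix $p\ge1$ and $s\ge p+1$, and let $K$ be sufficiently large.

1. Every sampler has $\delta_s\gtrsim K^{-p-1}$.
2. Every sampler made of $p$ full epochs has $\delta_s\lesssim K^{-p}$.
3. For $p\ge2$, the four samplers of Table 1 have $\delta_s$ of the order shown there.

All the upper bounds also hold for $\delta_s^{\mathcal C}$ with dyadic checkpoints.

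*Proof sketch.* Up to constants, each leg passes $r$ distinct batches with weight $r^{-2}$, for $1\le r\le K$. A leg that covers a constant fraction of an epoch has total weight about $1/K$. Under shuffle-once, the dominant way to fail uses $p+1$ such legs.

The other samplers allow a batch to be early in one epoch and late in the next, so that one leg covers almost two epochs. Flip-flop does this systematically. Reshuffling does it occasionally, and each end of the run contributes one logarithm. Appendices A.5–A.7 contain the full proof.

Let $\mathcal F$ be the class of datasets in which each $f_i$ is $\frac12$-strongly convex, has a $\frac32$-Lipschitz gradient, and satisfies $\|\nabla f_i(0)\|\le1$. Let $\theta(T)$ be the gradient flow of the mean loss at time $T\in(0,\infty]$, so that $\theta(\infty)$ is the minimizer. An optimizer is *$\varepsilon$-accurate* if its output satisfies $\mathbb E\|Y-\theta(T)\|^2\le\varepsilon^2$ on every dataset in $\mathcal F$. Define
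$$
V^*=\inf_{\varepsilon\text{-accurate optimizers}}\ \sup_{\mathcal F}\ \mathcal V(Y).
$$

**Theorem 4 (Worst-case floor).** For each $p\ge1$ there are positive constants $\varepsilon_p,c_p,C_p$ with the following properties. Assume
$$
K\ge C_p,\qquad d\ge(qK)^{C_p},\qquad 0<\varepsilon\le\varepsilon_p\min(1,T)^{p+1}.
$$

1. For every sampler and every $q\ge1$, each $\varepsilon$-accurate optimizer has
$$
\mathcal V(Y)\ge c_p\min(1,T)^{2p+2}\,\delta_{p+1}
$$
on some quadratic dataset in $\mathcal F$.
2. Fix $p\ge2$, $T$ and $\varepsilon$, and suppose $q\ge C_p\log K$. As $K\to\infty$, $V^*$ has the order shown in Table 1, with constants depending on $p,T,\varepsilon$.

The proof is in Appendix A.8. The required accuracy does not shrink with $K$. The optimizer is free to accept a constant bias in exchange for stability, and the floor still applies.

**Small-step exponent.** Part 1 includes the regime of Sweeney (2026), in which $K$ is fixed and $T=\eta N\to0$. Keep the assumptions on $K$ and $d$. Suppose the shuffle-averaged output follows gradient flow with root-mean-square error $o(\eta^{p+1})$, uniformly on $\mathcal F$. Then the worst-case order variance is $\Omega(\eta^{2p+2})$.

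To see this, take $\varepsilon=\varepsilon_pT^{p+1}$ and $\eta$ small. Either the variance exceeds $\varepsilon^2/2$ on some dataset, or the optimizer is $\varepsilon$-accurate and part 1 applies. For one epoch, the exponent $4$ restored by clock matching therefore cannot be improved by any optimizer that is second-order accurate in this sense.

**Seed noise.** In part 2, the seed is used only to choose the groups. Averaging $K^p$ independent groupings on the same schedule makes the total variance, including the seed, obey Table 1 as well (Appendix A.8). This multiplies $q$ by $K^p$.

## 5 Related work

**Order expansions and reversal.** Sweeney (2026) is the source of our question and of the order-variance viewpoint. Nguyen, Phan and Kalagnanam (2026) exhibit order variance $\Theta(\eta^4)$ for SGD and reduce it to $O(\eta^6)$ by averaging an epoch with its reversal. Their method uses two passes, and its exponent equals our $2p+2$. Rajput, Lee and Papailiopoulos (2022) and Shaw and Whalley (2025) also obtain gains from reversal. De Sa et al. (2026) find a constant-factor advantage in loss for shuffle-once over flip-flop in their model. These works fix the update rule. We optimize over it, so our ranking of samplers does not contradict theirs.

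**Reproducibility and oracle lower bounds.** Ahn et al. (2022) bound the run-to-run deviation of accurate optimizers under inexact or stochastic oracles. Our minimax formulation follows theirs, with exact gradients and a random schedule as the source of deviation. Splitting a quadratic chain among components is a standard construction (Arjevani and Shamir, 2015; Woodworth and Srebro, 2016). Hannah et al. (2018) show that, for well-conditioned finite sums, each pass can reduce optimization error by a power of $K$. Lower bounds on optimization error do not bound order variance, because the error may be the same for every schedule. The symmetrization in Theorem 1 supplies that step.

**Variance reduction and multilevel estimators.** Eq. (5) is a telescoping estimator in the tradition of multilevel Monte Carlo (Giles, 2008) and variance-reduced gradients (Johnson and Zhang, 2013). Frostig et al. (2015) use variance reduction to compete with the empirical minimizer in one pass. We index the levels by recency of visit, which makes the error bound valid for every sampler. Our proofs also use Gaussian conditioning, as in Bayati and Montanari (2011), and the permutation variance identity of Wald and Wolfowitz (1944).

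## 6 Discussion

The order noise of a particular optimizer depends on its buffers and its clock. In the setting of Theorem 4, the part that survives every redesign depends only on the schedule. Shuffle-once minimizes its order because each batch returns after exactly $K$ steps. Flip-flop leaves some batches waiting almost twice as long.

**Scope.** The lower bounds are worst-case and concern the full parameter vector, so a particular readout may be less noisy. Some condition on the dimension is necessary, since $d+1$ gradient evaluations reveal a quadratic batch completely. We have not optimized that condition or the accuracy constant $\varepsilon_p=e^{-O(p^2)}$. We do not determine whether one gradient per step attains every rate in Table 1, or the exact rate for flip-flop with odd $p$. We report no experiments.

**Practical use.** The failure probability is computed from the schedule alone, by the recursion in Eq. (8) below. It can be used to compare data loaders by the best worst-case stability they permit, without evaluating a model.

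## A Proofs and Derivations

### A.1 Orthogonal increments and Proposition 1

On $\mathbb R^m$, let $\Gamma=I+\mathbf 1\mathbf 1^\top$ and define
$$
v_k=\frac{m+1}{m(k+1)}(e_1+\dots+e_k),\qquad v_0=0,\qquad c_k=v_k-v_{k-1}.
$$
For $k\le l$ we have $v_k^\top\Gamma v_l=(\frac{m+1}m)^2\frac k{k+1}$, which does not depend on $l$. This and direct summation give
$$
c_k^\top\Gamma c_l=\frac{m+1}m\,\pi_k\,1_{k=l},\qquad \mathbf 1^\top c_k=\pi_k,\qquad \sum_kc_k=\frac{\mathbf 1}m . \tag{7}
$$

For an array $M$ indexed by chains, put $X[M]=\sum_bM_bX_{b_s}\cdots X_{b_1}\theta^0$. The groups are independent, and $\mathbb E X_i^\top X_{i'}=\Gamma_{ii'}I$ within a group. Hence $M\mapsto X[M]$ is an isometry into $L^2$ for the inner product $M^\top\Gamma^{\otimes s}M'$. Norms and projections of arrays refer to this inner product unless marked otherwise. Let $u_j$ be the positive constant unit array on the first $j$ groups. Then $S=X[u_s]$.

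Fix $w$. Let $\delta_j(t)$ be the failure probability from time $t$ with legs $j,\dots,1$ remaining. Then $\delta_0(t)=0$ and
$$
\delta_j(t)=\sum_{k:\ i_k\text{ visited}}\pi_k\,\delta_{j-1}(t_k)+\sum_{k:\ i_k\text{ unvisited}}\pi_k . \tag{8}
$$

Now let every time be a checkpoint. Let $\mathcal O_j(t)$ be the space of arrays supported on the tuples $(b_1,\dots,b_j)$ that are subsequences of $w_1,\dots,w_t$, with $\mathcal O_0(t)=\mathbb R$. Identify $e_k$ with batch $i_k$. A tuple ending in $i_k$ is a subsequence exactly when $i_k$ is visited and the rest of the tuple is completed by time $t_k$. Thus
$$
\mathcal O_j(t)=\sum_{k:\ i_k\text{ visited}}\mathcal O_{j-1}(t_k)\otimes e_k
=\bigoplus_{k:\ i_k\text{ visited}}\mathcal O_{j-1}(t_k)\otimes c_k . \tag{9}
$$
The second equality holds because $\mathcal O_{j-1}(t_k)$ decreases in $k$, and $c_1,\dots,c_k$ span the same space as $e_1,\dots,e_k$.

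By Eq. (7), the last sum is orthogonal and $u_j=\sum_k\sqrt{\pi_k}\,u_{j-1}\otimes c_k/\|c_k\|$. The squared distance from $u_j$ to $\mathcal O_j(t)$ therefore satisfies Eq. (8). This proves Proposition 1. ∎

### A.2 Chains that are not subsequences

We use the bound $\Pr(\|\Xi_i\|_{\rm op}>2+x)\le e^{-nx^2/2}$ for $x\ge0$ (Davidson and Szarek, 2001).

**Lemma 1.** Fix $w$, and let the chain $b$ not be a subsequence of $w$. Every output $Y\in\mathbb R^n$ satisfies
$$
\bigl|\mathbb E\langle Y,\Xi_{b_s}\cdots\Xi_{b_1}\theta^0\rangle\bigr|^2\le\frac{(CqN)^s}{n}\,\mathbb E\|Y\|^2 .
$$

*Proof.* Reveal the seed, all $B_j$, and all $\Xi_i$ outside the chain. Write $Z_j=\Xi_{b_j}$. A gradient of $f_{b_j}$ is determined by one product with $Z_j$ and one with $Z_j^\top$, and we reveal both. There are at most $Q=qN$ products of each kind. Let $\mathcal I_t$ be the information revealed through step $t$.

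Let $P_j$ and $P_j'$ project onto the spans of the vectors multiplied so far by $Z_j$ and by $Z_j^\top$, respectively. Put
$$
\widehat Z_j=P_j'Z_j+(I-P_j')Z_jP_j .
$$
This matrix is $\mathcal I_t$-measurable and changes only at visits to $b_j$. Given $\mathcal I_t$, the $Z_j$ are independent, and $Z_j-\widehat Z_j$ is distributed as $(I-P_j')\widetilde Z_j(I-P_j)$ for a fresh copy $\widetilde Z_j$. This follows by induction over the queries, because each answer is a linear function of one Gaussian matrix with coefficients determined by the past.

Put $\xi_j=Z_j\cdots Z_1\theta^0$, so $\mathbb E\|\xi_j\|^2=1$. We prove the following claim by induction on $j$. If $(b_1,\dots,b_j)$ is not a subsequence of $w_1,\dots,w_t$, then every $\mathcal I_t$-measurable matrix $A$ with $\|A\|_F\le1$ satisfies
$$
\mathbb E\|A\xi_j\|^2\le(CQ)^j/n .
$$

The conditional law above gives
$$
\mathbb E\|A\xi_j\|^2\le\mathbb E\|\widehat Z_j\xi_{j-1}\|^2+1/n .
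$$
If $b_j$ has not been visited, then $\widehat Z_j=0$ and the claim holds. This covers $j=1$.

Otherwise, let $t'\le t$ be the last visit to $b_j$. Then $\widehat Z_j$ is $\mathcal I_{t'}$-measurable, and $(b_1,\dots,b_{j-1})$ is not a subsequence of $w_1,\dots,w_{t'}$. On the event $\|\widehat Z_j\|_F^2\le18Q$, the induction hypothesis bounds the first term by $18Q(CQ)^{j-1}/n$.

Since $\|\widehat Z_j\|_F^2\le2Q\|Z_j\|_{\rm op}^2$, the complementary event forces $\|Z_j\|_{\rm op}>3$. Also $\|\widehat Z_j\|_{\rm op}\le2\|Z_j\|_{\rm op}$, and $Z_j$ is unconditionally independent of $\xi_{j-1}$. That event therefore contributes at most
$$
4\,\mathbb E\bigl[\|Z_j\|_{\rm op}^2;\ \|Z_j\|_{\rm op}>3\bigr]=O(1/n).
$$
The claim follows for large enough $C$. Apply it at $j=s$ and $t=N$ with $A=Y^\top/\|Y\|$ (zero if $Y=0$), and use Cauchy–Schwarz. ∎

### A.3 Proof of Theorem 1

Write $u=u_s$, and let $r_w$ be the component of $u$ orthogonal to $\mathcal O_s(N)$. By Proposition 1,
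$$
\mathbb E_w\|r_w\|^2=\mathbb E_w\langle r_w,u\rangle=\delta .
$$

**The output is nearly orthogonal to $X[r_w]$.** Put $M=\Gamma^{\otimes s}r_w$. Orthogonality to $\mathcal O_s(N)$ says that $M_b=0$ whenever $b$ is a subsequence of $w$.

Within a group, Gaussian regression gives $\mathbb E[\Xi_i\mid X]=\sum_{i'}(\Gamma^{-1})_{ii'}X_{i'}$, where $X$ denotes all the matrices $X_i$. The groups are independent, so
$$
X[r_w]=\mathbb E\Bigl[\sum_bM_b\,\Xi_{b_s}\cdots\Xi_{b_1}\theta^0\Bigm|X\Bigr].
$$
The largest eigenvalue of $\Gamma$ is $m+1$, and $\|r_w\|\le1$. Hence $\sum_bM_b^2\le(m+1)^s$ and $\sum_b|M_b|\le(m+1)^s$. The output is a function of $X$, $w$ and the seed. Applying Lemma 1 to each chain and averaging over $w$ gives
$$
|\mathbb E\langle Y,X[r_w]\rangle|\le\zeta\sqrt{\mathbb E\|Y\|^2}. \tag{10}
$$

**Symmetrization.** Relabelings within the groups preserve the sampler, the inner product and $u$. They act transitively on chains. Hence $\mathbb E_wr_w$ is a constant array, and it must equal $\delta u$.

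The vector $D=X[\delta u-r_w]$ therefore has $\mathbb E_wD=0$ for every dataset, and $\mathbb E\|D\|^2=\delta(1-\delta)$. Consequently
$$
\bigl|\delta\mu-\mathbb E\langle Y,X[r_w]\rangle\bigr|
=\bigl|\mathbb E\langle Y-\mathbb E_wY,D\rangle\bigr|
\le\sqrt{V\delta(1-\delta)} .
$$
Together with Eq. (10), this proves Eq. (3).

**Equality.** Run Eq. (5) with $\Phi_i(z)=X_iz$, with $z_0^*=\theta^0$, and with every time a checkpoint. Each required value of $\Phi_i$ can be read from one gradient of Eq. (2).

By Eq. (9) and induction on $j$, the coefficient array of $z_j(t)$ is the projection of $(\mathbf 1/m)^{\otimes j}$ onto $\mathcal O_j(t)$. Thus $Y=(1+1/m)^{-s/2}z_s(N)$ equals $X[u-r_w]$. This output has $\mu=\mathbb E\|Y\|^2=1-\delta$ and $Y-\mathbb E_wY=D$. ∎

### A.4 Proof of Theorem 2

Generate $w$ by drawing $w^0$ from the sampler and relabeling each $G_j$ by an independent uniform permutation $\sigma_j$. The times $t_k$ depend only on $w^0$. The iterates $z_{j-1}(\cdot)$ depend only on $w^0,\sigma_1,\dots,\sigma_{j-1}$. Condition on these, and order the unvisited batches by their labels before relabeling. The list $i_1,\dots,i_m$ is then a uniform ordering of $G_j$.

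For $i\in G_j$, define
$$
\Delta_k(i)=
\begin{cases}
\Phi_i(z_{j-1}(t_k))-\Phi_i(z_{j-1}^*),& i_k\text{ visited},\\
-\Phi_i(z_{j-1}^*),& i_k\text{ unvisited}.
\end{cases}
$$
These functions are fixed under the conditioning. Since $\sum_kc_k=\mathbf 1/m$,
$$
z_j(t)-z_j^*=\sum_{k,l}c_k(l)\,\Delta_k(i_l).
$$

Let $\bar\Delta_k$ be the mean of $\Delta_k$ over $G_j$, and put $\widetilde\Delta_k=\Delta_k-\bar\Delta_k$. The matrix $\Sigma_{kk'}=\frac1m\sum_i\langle\widetilde\Delta_k(i),\widetilde\Delta_{k'}(i)\rangle$ is positive semidefinite. The expectation of $\langle\widetilde\Delta_k(i_l),\widetilde\Delta_{k'}(i_{l'})\rangle$ is $\Sigma_{kk'}$ if $l=l'$, and $-\Sigma_{kk'}/(m-1)$ otherwise. Using Eq. (7) and then Jensen's inequality,
$$
\begin{aligned}
\mathbb E_{\sigma_j}\|z_j(t)-z_j^*\|^2
&=\Bigl\|\sum_k\pi_k\bar\Delta_k\Bigr\|^2+\sum_{k,k'}\Sigma_{kk'}\frac{m\,c_k^\top c_{k'}-\pi_k\pi_{k'}}{m-1}\\
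&=\Bigl\|\sum_k\pi_k\bar\Delta_k\Bigr\|^2+\frac{m+1}{m-1}\Bigl(\sum_k\pi_k\Sigma_{kk}-\pi^\top\Sigma\pi\Bigr)\\
&\le\frac{m+1}{m-1}\sum_k\pi_k\cdot\frac1m\sum_{i\in G_j}\|\Delta_k(i)\|^2 .
\end{aligned}
$$
We have $\|\Delta_k(i)\|\le\lambda\|z_{j-1}(t_k)-z_{j-1}^*\|$ if $i_k$ is visited, and $\|\Delta_k(i)\|\le R$ otherwise. Induction on $j$ and comparison with Eq. (8) give
$$
\mathbb E\bigl[\|z_j(t)-z_j^*\|^2\mid w^0\bigr]\le R^2\Bigl(\lambda^2\frac{m+1}{m-1}\Bigr)^j\delta_j(t).
$$
Averaging over $w^0$ proves the second inequality in Eq. (6). The first holds because $z_s^*$ does not depend on $w$. ∎

### A.5 Reduction to inverse-square paths

A *path* has $s$ legs and moves as the relay does, except that each leg chooses a rank $r\in[K]$ in the recency list of all $K$ batches. Unvisited batches are listed in label order. After a failure, all batches count as unvisited. The *weight* of a path with ranks $r_1,\dots,r_s$ is $\prod_jr_j^{-2}$.

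**Lemma 2.** Up to constants depending on $s$, the failure probability is at most the expected total weight of failing paths. It is at least the expected total weight of failing paths whose chosen batches are distinct.

*Proof.* By relabeling invariance, we may draw the groups uniformly at random, independently of $w$. Fix $w$ and a path, and let $b_j$ be the batch it chooses in leg $j$. Its lists do not depend on the groups. Let $k_j$ count the members of $G_j$ among the first $r_j$ entries of the list in leg $j$. Given the groups, the relay follows this path with probability $\prod_j1_{b_j\in G_j}\pi_{k_j}$.

The variable $k_j$ is hypergeometric with mean at least $r_j/(2s)$. Hoeffding's (1963) inequality for sampling without replacement gives $\Pr(k_j\le r_j/(4s))\le e^{-r_j/(8s^2)}$. Hence $\mathbb E(k_j+1)^{-2s}\lesssim r_j^{-2s}$. Since $\pi_k\le4(k+1)^{-2}$, Hölder's inequality gives the upper bound.

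If the $b_j$ are distinct, they all lie in the right groups with probability at least $(2s)^{-s}$. On that event $\pi_{k_j}\ge1/(2r_j^2)$. This gives the lower bound. ∎

In the next two subsections we read the schedule backward. This preserves all four samplers and the dyadic checkpoints. A path now starts at position $0$. A leg of rank $r$ advances to the step at which the $r$-th distinct batch appears, and the position is then rounded up to a checkpoint. The leg fails if the schedule ends first.

### A.6 Lower bounds in Theorem 3

Here there is no rounding. It suffices to construct $p+1$ legs that use distinct batches and fail. Each remaining leg can take an unused batch of rank at most $s$, at constant cost.

**Every sampler.** A successful leg of rank $r$ advances at least $r$ steps. Any $p+1$ legs with ranks above $pK/(p+1)$ therefore fail. Each leg has at least $K/(p+1)-s$ such ranks with an unused batch, and each rank has weight at least $K^{-2}$. The total weight is $\gtrsim K^{-p-1}$. This also gives the lower bound for shuffle-once.

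**With replacement.** The expected number of batches never visited is $K(1-1/K)^{pK}\gtrsim K$. Choosing any of them fails at once and has weight at least $K^{-2}$. The total is $\gtrsim K^{-1}$.

**Flip-flop, $p$ even.** Name the batches so that the schedule reads $1,\dots,K,K,\dots,1,1,\dots,K,\dots$. Choose the batches
$$
2,\ 1,\ 4,\ 3,\ \dots,\ p,\ p-1 .
$$
The leg to batch $2k$ has rank at most $2k$ and lands in epoch $2k-1$. The leg to batch $2k-1$ has weight at least $K^{-2}$ and lands in epoch $2k$. After these $p$ legs, only $p-2$ steps remain. Some unused batch has rank in $[p-1,2p-1]$, and choosing it fails. This single path has weight $\gtrsim K^{-p}$.

**Random reshuffling, $p\ge2$.** Let the first leg have rank $y\ge2$. A given position of the second epoch holds one of the $y-1$ skipped batches with probability $(y-1)/K$. If it does, the second leg can land there with weight at least $K^{-2}$. The expected weight arriving at each position of epoch two is therefore
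$$
\ge\sum_{y=2}^K\frac{y-1}{y^2K^3}\gtrsim\frac{\log K}{K^3}.
$$

From a position $y\ge K/2$ in any epoch, a given position of the next epoch can be reached by an unused batch with probability at least $(y-s)/K$. This holds conditionally on all earlier epochs. Summing over $y$, each further epoch multiplies the lower bound by a factor $\gtrsim1/K$.

After $p$ legs, each position of the last epoch thus receives expected weight $\gtrsim K^{-p-1}\log K$. If $x\le K/4$ steps remain, the failing ranks with unused batches have total weight at least $\sum_{r=x+s+1}^Kr^{-2}\gtrsim1/(x+s)$. Summing over $x$ gives the second logarithm. ∎

### A.7 Upper bounds in Theorem 3

Extend the dyadic checkpoints with period $K$. Rounding up sends an integer $o$ to at most $\psi(o)=\max(2o,o/2)$, and the same holds for offsets from any multiple of $K$. We use only this property, so the bounds also hold without rounding.

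**Shuffle-once.** Extend the schedule periodically. A leg of rank $r$ advances exactly $r$ steps, and a path fails when its position exceeds $pK$. Call the $p$ largest legs *long*, and let $\ell$ be the next largest rank.

Track the offset $o$, defined as the position minus $K$ times the number of long legs so far. Every leg sends $o$ to at most $\psi(o+\ell)$, so $o\le2^{s+1}\ell$ throughout. A long leg of rank $r$ sends $o$ to at most $\psi(o-(K-r))$.

Suppose some long leg has $K-r\ge2^{s+2}\ell$. After it, $o\le-2^s\ell$. For $k\ge1$, an offset at most $(1-2^k)\ell$ is sent by the next leg to at most $(1-2^{k-1})\ell$. At most $s-1$ legs remain, so the final offset is negative and the path does not fail.

In a failing path, each long leg therefore satisfies $r\ge\ell$ and $r>K-2^{s+2}\ell$. These ranks have total weight $\lesssim\ell/K^2$: use the second condition if $2^{s+2}\ell\le K/2$, and the first otherwise. Summing over the order of the legs and the remaining ranks costs a constant. The failing weight is
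$$
\lesssim\sum_{\ell=1}^K\ell^{-2}\Bigl(\frac{\ell}{K^2}\Bigr)^p\lesssim K^{-p-1}\qquad(p\ge2).
$$

**With replacement.** Put $J=\lfloor K/2^{s+4}\rfloor$. Every $J$ consecutive steps contain at least $J/2$ distinct batches, except with probability at most $N2^J(J/K)^{J/2}\le N2^{-J}$. Outside that event, a path with all ranks at most $J/2$ stays below $2^{s+1}J\le K/8$ and does not fail. The other paths have total weight $\lesssim1/K$.

**Comparison functions.** For schedules made of full epochs, describe a position by $(a,y)$. Here $y\in\{0,\dots,K\}$ steps of the current epoch have been passed, $x=K-y$ steps remain, and $a$ full epochs follow. The start is $(p-1,0)$. The possible moves are as follows.

- A leg with $r\le x$ moves to $(a,y+r)$.
- A leg with $r>x$ fails if $a=0$. Otherwise it moves to some $(a-1,y')$. We have $y'\le r$, because the first $y'$ batches of the new epoch are distinct.
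- Rounding at most doubles $y$ and at most halves $x$.

Suppose a positive function $W$ equals $1$ after failure, changes by a bounded factor under rounding, and satisfies
$$
\sum_rr^{-2}\,W(\text{next state})\lesssim W(\text{current state}). \tag{11}
$$
Induction on the number of legs bounds the failing weight by a constant times $W(p-1,0)$. Under random reshuffling, it is enough that Eq. (11) hold in expectation over the next epoch, which is independent of the epochs already entered.

**Any $p$ full epochs.** Take
$$
W(a,y)=K^{-a-1/2}\sqrt{\frac{y+1}{x+1}} .
$$
For legs within the epoch, use $y+r+1\le(y+1)(r+1)$ and split the sum at $r=x/2$:
$$
\sum_{r\le x}r^{-2}\sqrt{\frac{y+r+1}{x-r+1}}
\lesssim\sqrt{y+1}\sum_{r\le x}\frac{r^{-3/2}}{\sqrt{x-r+1}}
\lesssim\sqrt{\frac{y+1}{x+1}} .
$$
For the other legs, $W$ increases in $y'$ and $y'\le r$. It therefore suffices to check
$$
\sum_{r>x}r^{-2}\sqrt{\frac{r+1}{K-r+1}}\lesssim\frac1K\sqrt{\frac{y+1}{x+1}} .
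$$
The left side is $\lesssim K^{-3/2}\sqrt y$ if $x\ge K/2$, and $\lesssim(K(x+1))^{-1/2}$ otherwise, as required. The formula for $W$ is at least $1/2$ at $a=-1$, so the same estimate covers failure. Thus Eq. (11) holds, and $W(p-1,0)\le K^{-p}$. This proves part 2 and the upper bound for flip-flop.

**Random reshuffling.** Put $H=\log K$ and $\phi(x)=1+\log\frac{K+1}{x+1}$. Take $W(a,y)=A_a(y+H)\phi_a(x)$, where
$$
A_0=K^{-2},\quad \phi_0(x)=\frac K{x+1},\qquad
A_a=HK^{-a-2},\quad \phi_a=\phi\quad(a\ge1).
$$
We check Eq. (11) in four cases.

*Legs with $r\le x/2$.* Here $\phi_a(x-r)\lesssim\phi_a(x)$, and $\sum_{r\le K}r^{-2}(y+r+H)\lesssim y+H$.

*Legs with $x/2<r\le x$.* For $x\ge1$, both choices of $\phi_a$ satisfy $\sum_{x'<x}\phi_a(x')\lesssim x\,\phi_a(x)(1+\log x)$. These legs therefore contribute
$$
\lesssim A_a\,\phi_a(x)\,\frac{K(1+\log x)}x .
$$
The last fraction is at most $2y$ if $x\le K/2$, and is $\lesssim H$ otherwise.

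*Failing legs.* When $a=0$, their weight is $\sum_{r=x+1}^Kr^{-2}\le\frac{2y}{K(x+1)}\le2W(0,y)$.

*Legs into the next epoch.* Position $y'$ can be reached only if it holds one of the $y$ batches already passed. This has probability $y/K$, and the rank is then at least $\max(x+1,y')$. The expected contribution is at most $\frac yKA_{a-1}I_{a-1}$, where
$$
I_a=\sum_{y'=1}^K\frac{(y'+H)\,\phi_a(K-y')}{\max(x+1,y')^2}.
$$
The terms with $y'\le K/2$ sum to $\lesssim\phi(x)+H/(x+1)\lesssim\phi(x)$. The other terms sum to $\lesssim\frac1K\sum_{x'<K}\phi_a(x')$, which is $\lesssim H$ for $a=0$ and $\lesssim1$ for $a\ge1$. Hence $I_0\lesssim H\phi(x)$, and $I_a\lesssim\phi(x)$ for $a\ge1$. In both cases the contribution is $\lesssim W(a,y)$.

For $p\ge2$ we have $W(p-1,0)=H^2K^{-p-1}$. This completes the proof of Theorem 3. ∎

### A.8 Proof of Theorem 4

**Lower bound.** Take
$$
s=p+1,\qquad n=\lfloor d/s\rfloor,\qquad \alpha=8^{-s-2},\qquad \gamma=\alpha K/m\le1/8 .
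$$
Any leftover coordinates enter only through $\frac12\|\theta\|^2$. Let $\mathcal E$ be the event that $\|X_i\|_{\rm op}\le4$ for all $i$. The tail bound in Appendix A.2 gives $\Pr(\mathcal E^c)\le Ke^{-n/3}$. On $\mathcal E$, the dataset in Eq. (2) belongs to $\mathcal F$.

Put $g=(\bar X_1\theta^0,0,\dots,0)$. Let $\mathcal A$ be the symmetric block matrix whose only nonzero blocks are $\bar X_j$ at $(j,j-1)$, for $j\ge2$, and their transposes. Gradient flow is $\dot\theta=-(I-\alpha\mathcal A)\theta+\alpha g$, so
$$
\theta(T)=\sum_{k\ge0}\omega_k\,\alpha^{k+1}\mathcal A^kg,
\qquad \omega_k=\int_0^T\frac{e^{-t}t^k}{k!}\,dt .
$$
The $\omega_k$ are nonincreasing in $k$, and $\omega_{s-1}\ge\min(1,T)^s/(e\,s!)$.

The last block of $\mathcal A^kg$ vanishes for $k<s-1$. For $k=s-1$ it equals $\bar S=\bar X_s\cdots\bar X_1\theta^0$. Put $\nu=\omega_{s-1}\alpha^s$. On $\mathcal E$ we have $\|\mathcal A\|_{\rm op}\le8$ and $\|g\|\le4$, so the terms with $k\ge s$ have total norm at most $\omega_{s-1}(8\alpha)^{s+1}=\nu/8$.

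Set $\varepsilon_p=\alpha^s/(8e\,s!)$, so that $\varepsilon\le\nu/8$. Given an $\varepsilon$-accurate optimizer, divide the last block of its output by $\nu$ and project onto the ball of radius $4^s$. Call the result $Y'$. On $\mathcal E$ this ball contains $\bar S$, so $Y'$ is within $1/4$ of $\bar S$ in root mean square. Since $\bar S$ has a bounded fourth moment,
$$
\mathbb E\|Y'-\bar S\|^2\le\tfrac1{16}+O_s\bigl(\Pr(\mathcal E^c)^{1/2}\bigr).
$$

By Theorem 3, $\delta=\delta_s\gtrsim K^{-s}$. Also $\mathbb E\langle\bar S,S\rangle\ge1$. For large enough $C_p$, the condition $d\ge(qK)^{C_p}$ therefore ensures
$$
\mathbb E\langle Y',S\rangle\ge0.74,\qquad 4^s\zeta\le\delta/100,\qquad 16^s\Pr(\mathcal E^c)\le\delta/4 .
$$
Theorem 1 shows that the ensemble average of $\mathcal V(Y')$ is at least $0.73^2\delta>\delta/2$. The event $\mathcal E^c$ contributes at most $\delta/4$, so some dataset in $\mathcal E$ has $\mathcal V(Y')\ge\delta/4$. A $1$-Lipschitz map cannot increase variance. The original output therefore has order variance at least $\nu^2\delta/4$ on that dataset, which proves part 1.

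**Upper bound.** Let the seed choose the groups uniformly at random. Run the relay optimizer with dyadic checkpoints, $z_0^*=0$ and $\Phi_i(z)=z-h\nabla f_i(z)$. For finite $T$, take $s\ge T$ and $h=T/s$. For $T=\infty$, take $h=1$.

On $\mathcal F$, each $\Phi_i$ is $(1-h/2)$-Lipschitz and preserves the ball of radius $2$. Theorem 2 applies with $\lambda=1$ and $R=2$. Together with Theorem 3, it gives the upper bounds of Table 1 for any fixed $s\ge p+1$.

It remains to check accuracy. Let $\bar z_j$ be the full-batch gradient descent iterates with step $h$. On the ball, $\|\nabla f_i\|\le4$. The mean gradient over a random group at $\bar z_{j-1}$ is therefore within $4/\sqrt m$ of the full gradient in $L^2$. Hence
$$
\|z_j^*-\bar z_j\|_{L^2}\le(1-h/2)\,\|z_{j-1}^*-\bar z_{j-1}\|_{L^2}+4h/\sqrt m ,
$$
which gives $\|z_s^*-\bar z_s\|_{L^2}\le8/\sqrt m$.

As $s\to\infty$, $\bar z_s\to\theta(T)$ uniformly on $\mathcal F$. This is the convergence of Euler's method for finite $T$, and follows from contraction for $T=\infty$. Fix $s\ge p+1$ so that this error is at most $\varepsilon/2$. The other two errors, $z_s^*-\bar z_s$ and $z_s(N)-z_s^*$, tend to zero uniformly as $K\to\infty$. The optimizer is thus $\varepsilon$-accurate for large $K$. With part 1 and Theorem 3, this proves part 2. ∎

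**Averaging out the seed.** Average the outputs of $K^p$ independent groupings run on the same schedule. By convexity, the average of the errors $z_s(N)-z_s^*$ still satisfies the mean-square bound in Eq. (6). The average of the targets $z_s^*$ has variance at most $64/(mK^p)\lesssim K^{-p-1}$. The total variance over schedule and seed therefore satisfies the upper bounds of Table 1.
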